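# Gaussian Limit Experiments without Entropy Conditions: A Lindeberg Condition Suffices for Finite-Valued Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper shows that an iid sample can be replaced by the Gaussian limit of its empirical process without stochastic equicontinuity, when the purpose is a test or any other choice among finitely many actions. The parameter space is arbitrary. The likelihood ratios relative to one reference distribution must lie within a small distance $\eta$ of one, or satisfy a uniform Lindeberg condition. In the former case, every statistic with $k$ values in either experiment can be reproduced in distribution in the other, at all parameter values at once, if the sample size $T$ is increased by a factor $e^\varepsilon$. The error is of order $\eta(\log k)/\varepsilon$, plus a term that is exponentially small in $T\varepsilon^2$. The order $\eta\log k$ is sharp. For such models, the Gaussian experiment therefore determines asymptotic minimax power for arbitrary composite null and alternative hypotheses, up to a factor $1+o(1)$ in the sample size.

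The paper also treats two global models with Hölder smoothness $q$ in $d$ dimensions: densities bounded away from zero, and regression with standard normal errors and a uniform random design. Each is equivalent to its usual white noise model, in the above sense, if and only if $q>d/4$. The known equivalence theorems in Le Cam's stronger sense assume $q>d/2$.

## 1. INTRODUCTION

This paper asks when a sample can be replaced by the Gaussian limit of its empirical process. Andrews (1993) explains the standard answer. The process converges weakly if it is stochastically equicontinuous, and this holds if the indexing class satisfies an entropy condition. For smooth functions of $d$ variables, his type III classes, the condition requires more than $d/2$ derivatives. For the class of all Borel sets, he shows that stochastic equicontinuity fails.

In his applications, weak convergence is a means to an end, namely a test or an estimator of a finite dimensional parameter. We show that the Gaussian limit describes what such procedures can achieve even when the process does not converge. No bound on the entropy of the model is needed. It is enough to bound the entropy of the *answer*, that is, the logarithm of the number $k$ of values that the procedure can take.

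The main result, Theorem 2, concerns iid models whose likelihood ratios are uniformly close to one. It says that the sample and the Gaussian experiment support approximately the same $k$-valued statistics, up to a small change in the sample size. A uniform Lindeberg condition can replace uniform closeness. With $k=2$, the result covers the entire power function of every test, whatever nuisance parameters are present under either hypothesis. Theorem 3 shows that the dependence on $k$ is of the right order. Theorem 4 is a constant-factor version for quadratic loss, which requires only that the likelihood ratios be bounded above and away from zero.

Next, we consider Hölder balls of densities bounded away from zero, and of regression functions with standard normal errors and uniform design. Theorem 5 shows that equivalence to the usual white noise models, for finite-valued statistics, holds exactly when $q>d/4$.

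The results have three limitations. The observations are independent. The comparison allows a slack $e^\varepsilon$ in the sample size, and nothing is claimed for $\varepsilon=0$. The reproducing statistic is shown to exist, but no algorithm is given for it. In particular, we do not obtain the limit law of a prescribed statistic, such as sup LM.

Section 2 introduces the concepts. Section 3 reviews earlier work and describes applications. Sections 4 and 5 state the results, and Section 6 concludes. Proofs are collected in an Appendix.

## 2. LIMIT EXPERIMENTS AND DEFICIENCY

An *experiment* is a family of distributions indexed by a set $\Theta$. Let $\mathcal E_T$ be the experiment in which $W_1,\dots,W_T$ are iid with distribution $P_\theta$. Fix a reference distribution $Q$, and suppose

$$dP_\theta/dQ=1+h_\theta,\qquad h_\theta\in L^2(Q). \tag{2.1}$$

We call $h_\theta$ the *score* of $\theta$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and norm of $L^2(Q)$. The set $\Theta$ has no structure, and the whole model may depend on $T$.

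Consider the empirical process $\nu_T(m)=T^{-1/2}\sum_1^T(m(W_t)-\int m\,dQ)$, indexed by all $m\in L^2(Q)$. Under $P_\theta$, its mean is $\sqrt T\langle m,h_\theta\rangle$. Let $\nu$ be the mean zero Gaussian process with covariance $\mathrm{Cov}_Q(m,m')$. The *Gaussian experiment* $\mathcal G_s$, for real $s>0$, consists of observing

$$X_s(m)=\sqrt s\,\langle m,h_\theta\rangle+\nu(m),\qquad m\in L^2(Q). \tag{2.2}$$

This is equivalent to observing $\sqrt s\,h_\theta$ in white noise. The likelihood ratio is $\exp(\sqrt sX_s(h_\theta)-s\|h_\theta\|^2/2)$. No property of the sample paths is used.

A *$k$-valued statistic* is a possibly randomized rule with values in $\{1,\dots,k\}$, where $k\ge2$. Let $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$.

DEFINITION OF $k$-DEFICIENCY: For experiments $\mathcal E$ and $\mathcal E'$ with the same parameter space,

$$\Delta_k(\mathcal E',\mathcal E)=\sup_S\,\inf_{S'}\,\sup_{\theta\in\Theta}\,d_{TV}\big(\mathrm{law}_\theta(S),\mathrm{law}_\theta(S')\big), \tag{2.3}$$

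where $S$ and $S'$ range over the $k$-valued statistics of $\mathcal E$ and $\mathcal E'$, respectively.

Thus, $\Delta_k(\mathcal E',\mathcal E)$ is small if $\mathcal E'$ can imitate every $k$-valued statistic of $\mathcal E$ without knowledge of $\theta$. The notion is due to Torgersen (1970). Le Cam's (1964) deficiency places no limit on $k$. The triangle inequality holds for $\Delta_k$. If every distribution in one of the two experiments is moved by at most $\kappa$ in total variation, then $\Delta_k$ changes by at most $\kappa$.

DEFINITION OF $k_T$-EQUIVALENCE: The sample is *$k_T$-equivalent* to a family $\{\mathcal G_s\}$ if, for every $\varepsilon>0$, as $T\to\infty$,

$$\Delta_{k_T}(\mathcal G_{e^\varepsilon T},\mathcal E_T)\to0\quad\text{and}\quad\Delta_{k_T}(\mathcal E_T,\mathcal G_{e^{-\varepsilon}T})\to0. \tag{2.4}$$

By a diagonal argument, (2.4) then holds along some sequence $\varepsilon_T\to0$.

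Deficiency can be computed from Bayes problems. For a finitely supported prior $\pi$ and payoffs $u_\theta(i)\in[0,1]$, $i\le k$, let

$$V(\mathcal E)=E\max_{i\le k}E[u_\theta(i)\mid\text{data}].$$

The following criterion is classical. A short proof is included for completeness.

PROPOSITION: *If $\mathcal E'$ is dominated, then $\Delta_k(\mathcal E',\mathcal E)=\sup_{\pi,u}[V(\mathcal E)-V(\mathcal E')]$, and the infimum in (2.3) is attained.*

The criterion suggests why entropy is irrelevant. If the scores are small, one more observation moves the posterior expected payoffs only slightly. Its value is then nearly a quadratic form in the covariances $\langle h_\theta,h_{\theta'}\rangle$, and these are the same in the two experiments. The point of the proof is to make the error *relative* to the value of the observation. A relative error can be paid for by a proportional increase in the sample size, so it does not accumulate over the $T$ observations.

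Some restriction on $k$ is unavoidable. A sample can point to small sets on which it happens to be concentrated, as in Andrews' example of the Borel sets, and the Gaussian experiment has no counterpart to this. Naming such a set, however, requires many values.

## 3. APPLICATIONS

### 3.1. Review of Earlier Work

Two kinds of Gaussian approximation of experiments are well established. Weak convergence of experiments, see Le Cam (1986), compares restrictions to finite subsets of $\Theta$. It needs no entropy condition. It does not control priors whose support grows with $T$, and in general it does not provide procedures that work uniformly over $\Theta$.

Convergence in Le Cam's distance does both, but it requires smoothness. Brown and Low (1996) and Nussbaum (1996) prove it for regression and for densities when $d=1$ and $q>1/2$. Brown, Cai, Low, and Zhang (2002) treat random designs, and Reiß (2008) treats multivariate regression with $q>d/2$. Counterexamples at low smoothness are given by Efromovich and Samarov (1996) and Brown and Zhang (1998). We keep the uniformity over $\Theta$ and restrict the number of actions instead. We know of no earlier result that gives equivalence for all tests over an unrestricted parameter space.

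Optimal testing in Gaussian experiments has a large literature, including Ingster and Suslina (2003), Addario-Berry, Broutin, Devroye, and Lugosi (2010), and Wei, Wainwright, and Guntuboyina (2019). For a simple null and a general set of shifts, a recent preprint (arXiv:2612.47594) compares the testing affinity with the smallest second moment of a mixture likelihood ratio. Our results concern the passage from such Gaussian problems to iid data, and they allow any composite null.

The proofs draw on several known ideas. Replacing observations one at a time inside a smoothed maximum is used by Chatterjee (2005) and Chernozhukov, Chetverikov, and Kato (2013). Krzakala, Xu, and Zdeborová (2016) use replacement to prove universality of mutual information. These arguments accumulate third order errors. The multiplicative stability of the Hessian of a smoothed maximum is of the kind exploited by Bach (2010). Relative comparisons underlie the "less noisy" ordering of channels, see Körner and Marton (1977), Polyanskiy and Wu (2017), and Makur and Polyanskiy (2018). That ordering controls mutual information and chi-square divergence, and the proof of Theorem 4 is essentially its tensorization. Theorem 1 extends relative comparison to arbitrary bounded payoffs.

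### 3.2. Tests in the Presence of Nuisance Parameters

Let $\Theta_0$ and $\Theta_1$ be disjoint subsets of $\Theta$. Let $\Pi(\mathcal E,\alpha)$ be the supremum, over tests of level $\alpha$ on $\Theta_0$, of the infimum of power over $\Theta_1$. Suppose that both deficiencies in (2.4) are at most $\Delta<\alpha$ for $k=2$. A test is a two-valued statistic, so

$$\Pi(\mathcal G_{e^{-\varepsilon}T},\alpha-\Delta)-\Delta\ \le\ \Pi(\mathcal E_T,\alpha)\ \le\ \Pi(\mathcal G_{e^{\varepsilon}T},\alpha+\Delta)+\Delta. \tag{3.1}$$

The same inequalities hold for the weighted average power criterion of Andrews and Ploberger (1994), with any weight function.

EXAMPLE 1: This example contains the test of variable relevance in Andrews (1993, Sec. 3.3), with unit error variance. The model is

$$Y_t=g(X_t,\delta)+\beta\phi(Z_t,\tau)+U_t,\qquad U_t\sim N(0,1). \tag{3.2}$$

The regressors are iid with a fixed distribution and are independent of the errors. The null hypothesis is $\beta=0$, under which $\tau$ is absent. The usual analysis requires stochastic equicontinuity of $T^{-1/2}\sum_1^TU_t\phi(Z_t,\cdot)$. Here, $\delta$ and $\tau$ may be infinite dimensional, and $\phi(\cdot,\tau)$ may range over the indicators of all Borel sets.

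### 3.3. Semiparametric Estimation

Consider an estimator of $\psi(\theta)\in R^p$ that takes values in a fixed bounded set and has a normalizing rate $r_T=O(T^c)$. Rounding it to a grid of mesh $1/(r_T\log T)$ does not affect its limit law, and it leaves $k_T$ values with $\log k_T=O(\log T)$. Under $k_T$-equivalence, therefore, a limit law that is attainable uniformly over $\Theta$ in one experiment is attainable in the other with $1+o(1)$ times the sample size. The law need not be normal, and the rate need not be $\sqrt T$.

EXAMPLE 2: Let $W_t=(Y_t,D_t,Z_t)$, with $Y_t$ and $D_t$ binary and $Z_t\in[0,1]^d$. The parameter of interest is the average treatment effect

$$\psi=E[E(Y_t|D_t=1,Z_t)-E(Y_t|D_t=0,Z_t)].$$

The regression functions, the propensity score, and the density of $Z_t$ range over any given class.

## 4. EQUIVALENCE VIA SCORE COVARIANCES

### 4.1. Main Results

We start with two arrays of independent observations that need not be identically distributed. In $\mathcal E$, observation $t\le T$ has density $1+h_{t\theta}$ with respect to a distribution $Q_t$. In $\mathcal E'$, it has density $1+h'_{t\theta}$ with respect to a distribution $Q'_t$. The sample spaces may differ. Norms are taken in $L^2(Q_t)$ and $L^2(Q_t')$.

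ASSUMPTION A: *For some $\eta\in(0,1)$, $|h_{t\theta}|\le\eta$ and $|h'_{t\theta}|\le\eta$ for all $t$ and $\theta$.*

ASSUMPTION B: *There are constants $\varepsilon>0$ and $\delta_t\ge0$ such that, for every $t$ and all finitely supported real weights with $\sum_\theta|\lambda_\theta|\le1$,*

$$\Big\|\sum_\theta\lambda_\theta h_{t\theta}\Big\|^2\le e^{-\varepsilon}\Big\|\sum_\theta\lambda_\theta h'_{t\theta}\Big\|^2+\delta_t. \tag{4.1}$$

Throughout, let $\omega=\eta/(1-\eta)$.

THEOREM 1: *Under Assumptions A and B,*

$$\Delta_k(\mathcal E',\mathcal E)\le\frac{4\omega\log k}{\varepsilon}+\frac{\varepsilon e^{\varepsilon/2}}{8\omega}\sum_{t=1}^T\delta_t. \tag{4.2}$$

COMMENT: When $\delta_t=0$, Assumption B says that the score covariances of $\mathcal E'$ dominate those of $\mathcal E$, in the positive semidefinite order, with a margin $e^\varepsilon$. The bound then depends on neither $T$ nor $\Theta$.

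We now return to the iid model (2.1).

THEOREM 2: *Suppose $|h_\theta|\le\eta$ for all $\theta\in\Theta$, where $0<\eta<1$. Then, for all $T\ge1$, $k\ge2$, and $\varepsilon\in(0,1]$,*

$$\max\big\{\Delta_k(\mathcal G_{e^\varepsilon T},\mathcal E_T),\ \Delta_k(\mathcal E_T,\mathcal G_{e^{-\varepsilon}T})\big\}\le\frac{8\omega\log k}{\varepsilon}+e^{-T\varepsilon^2/12}. \tag{4.3}$$

COROLLARY 1: *Let the model depend on $T$. The sample is $k_T$-equivalent to $\{\mathcal G_s\}$ if, for some positive $\eta_T$ with $\eta_T\log k_T\to0$,*

$$T\sup_{\theta}\int h_\theta^2\,1(|h_\theta|>\eta_T)\,dQ\to0. \tag{4.4}$$

*For fixed $k$, it suffices that (4.4) hold for every constant $\eta>0$ in place of $\eta_T$.*

COMMENTS: 1. Condition (4.4) is a Lindeberg condition on one score at a time. The supremum is outside the integral, so no envelope function is required.

2. The distributions in the model need not be contiguous. For fixed $k$, the scores may tend to zero uniformly at an arbitrarily slow rate. The model may then contain very many mutually distinguishable parameter values.

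A preliminary estimator extends the theorem to global models.

COROLLARY 2: *Let $\hat\theta$ be computed from $T_0$ observations and take finitely many values. For each such value $\theta_0$ and each $\theta$, suppose $dP_\theta/dP_{\theta_0}$ exists and lies in $L^2(P_{\theta_0})$. Suppose that, for every $\theta$, we have $\sup|dP_\theta/dP_{\hat\theta}-1|\le\eta<1$ with probability at least $1-\kappa$. Let $\mathcal G_s^*$ consist of observing $\hat\theta$ and then (2.2) with $Q=P_{\hat\theta}$. Then, for $\varepsilon\in(0,1]$, both $\Delta_k(\mathcal G^*_{e^\varepsilon T},\mathcal E_T)$ and $\Delta_k(\mathcal E_{T_0+T},\mathcal G^*_{e^{-\varepsilon}T})$ are at most $\kappa$ plus the right-hand side of (4.3).*

The next result shows that the order $\eta\log k$ is exact, even if the sample size may be multiplied by a large constant.

THEOREM 3: *For every $A\ge1$, there are $c>0$ and $k_0$ with the following property. For all $\eta\in(0,1)$, $k\ge k_0$, and $T\ge k^2$, there is a model with $|h_\theta|\le\eta$ for which*

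$$\Delta_k(\mathcal G_{AT},\mathcal E_T)\ge c\min(1,\eta\log k). \tag{4.5}$$

In particular, Theorem 2 has no analogue for Le Cam's deficiency, however small $\eta$ is.

For quadratic loss, neither a bound on $k$ nor smallness of the scores is needed. Let $\psi$ map $\Theta$ into the unit ball of a separable Hilbert space. Let $R(\mathcal E)$ be the minimax mean squared error for estimating $\psi(\theta)$.

THEOREM 4: *Suppose $0<a\le dP_\theta/dQ\le b<\infty$ for all $\theta\in\Theta$. Then, for $\varepsilon\in(0,1]$,*

$$R(\mathcal G_{e^\varepsilon T/a})-e^{-T\varepsilon^2/3}\le R(\mathcal E_T)\le R(\mathcal G_{e^{-\varepsilon}T/b})+e^{-T\varepsilon^2/3}. \tag{4.6}$$

COMMENT: Take $\Theta=\Theta_0\cup\Theta_1$ and $\psi=1(\theta\in\Theta_1)$. A test with both error probabilities at most $\alpha$ has mean squared error at most $\alpha$. An estimator with mean squared error at most $\alpha$ yields a test with both error probabilities at most $4\alpha$. So, under the bounds of Theorem 4, uniformly consistent testing of any composite null against any composite alternative transfers in both directions, at a constant cost in sample size.

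### 4.2. Examples

EXAMPLE 1 (cont.): Let $Q$ be the distribution of the data at $\beta=0$ and $\delta=\delta_0$. Put

$$\mu_\theta=g(\cdot,\delta)-g(\cdot,\delta_0)+\beta\phi(\cdot,\tau).$$

Let $\Theta$ be any set of values $\theta=(\beta,\delta,\tau)$ on which $\sup|\mu_\theta|\le b_T=o(T^{-1/4})$. With $U=Y-g(X,\delta_0)$, the score is $h_\theta=\exp(\mu_\theta U-\mu_\theta^2/2)-1$. Hence, $\int h_\theta^4\,dQ=O(b_T^4)$, which gives (4.4) for each constant $\eta$. Also, $\sqrt T\|h_\theta-\mu_\theta U\|=O(\sqrt Tb_T^2)\to0$.

For each fixed $k$, therefore, the sample is $k$-equivalent to observing a Gaussian process indexed by square integrable functions $f$ of the regressors. This process has mean $\sqrt sE[f\mu_\theta]$ and covariance $E[ff']$. It is the formal limit of the score process $T^{-1/2}\sum_1^TU_tf(X_t,Z_t)$. The power bounds (3.1) hold with $\Delta\to0$, whether or not that process is stochastically equicontinuous.

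EXAMPLE 2 (cont.): Let $Q$ be uniform on $\{0,1\}^2\times[0,1]^d$, and suppose the densities in the class lie in $[a,b]$, with $a>0$. The Gaussian experiment observes four functions of $z$, one for each value of $(Y_t,D_t)$, in independent white noises. By Theorem 4, if its minimax mean squared error for $\psi$ is of order $s^{-c}$, then that of the sample is of order $T^{-c}$, and conversely. No smoothness is required.

## 5. EQUIVALENCE FOR SMOOTH CLASSES

This section considers two global models indexed by a function $\tau$ on $[0,1]^d$. Fix $q>0$ and $M>1$. Let $\mathcal T$ contain the functions whose derivatives of order less than $q$, including order zero, are bounded by $M$, and whose derivatives of order $\lceil q\rceil-1$ are Hölder continuous with exponent $q-\lceil q\rceil+1$ and constant $M$.

DEFINITION: In the *density model*, $W_t$ has density $\tau\in\mathcal T$, with $\tau\ge1/M$, and we set $\tau^*=2\sqrt\tau$. In the *regression model*, $W_t=(Y_t,Z_t)$ and $Y_t=\tau(Z_t)+U_t$. Here $\tau\in\mathcal T$, $Z_t$ is uniform on $[0,1]^d$, $U_t\sim N(0,1)$ is independent of $Z_t$, and we set $\tau^*=\tau$. In both cases, the *white noise experiment* $\mathcal N_s$ consists of observing

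$$dY(z)=\sqrt s\,\tau^*(z)\,dz+dB(z),\qquad z\in[0,1]^d, \tag{5.1}$$

where $dB$ is standard white noise.

THEOREM 5: (a) *Suppose $q>d/4$ and $\log k_T=O(T^\gamma)$, where $\gamma=\min(q,1)/(20d)$. Then, in both models, the sample is $k_T$-equivalent to $\{\mathcal N_s\}$.*

(b) *Suppose $q\le d/4$. Then, for every $A\ge1$, $\liminf\Delta_2(\mathcal E_T,\mathcal N_{T/A})>0$ in the density model, and $\liminf\Delta_2(\mathcal N_{AT},\mathcal E_T)>0$ in the regression model.*

COMMENTS: 1. Part (a) covers all tests and the estimators of Section 3.3. It needs half the smoothness required of a type III class or by the equivalence theorems cited in Section 3.1.

2. The threshold $d/4$ is the one for $\sqrt T$-consistent estimation of quadratic functionals, see Bickel and Ritov (1988). Part (b) uses such a functional, in the spirit of Efromovich and Samarov (1996). Part (a) says that no test or other statistic with $k_T$ values gives an obstruction above this threshold.

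3. What fails in part (b) is the particular experiment (5.1). In the density model, Corollary 2 applies for every $q>0$, with the preliminary estimator from Step 1 of the proof of Theorem 5.

## 6. CONCLUSION

Entropy conditions are used to make an empirical process converge. This paper shows that they are not needed for the Gaussian limit to describe the possibilities for inference. For iid data, a uniform Lindeberg condition makes the sample and the Gaussian experiment equivalent for statistics with a bounded number of values, up to a vanishing relative change in the sample size. The same method identifies $q>d/4$ as the exact condition for white noise equivalence, in this sense, in two standard nonparametric models. Dependent data and the computation of the reproducing statistics remain open.

## APPENDIX

PROOF OF THE PROPOSITION: Let $\Delta^*$ denote the supremum in the statement. Taking $S$ to be a Bayes rule shows that $\Delta_k\ge\Delta^*$.

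Conversely, fix $S$, with laws $p_\theta$. View the $k$-valued statistics $S'$ of $\mathcal E'$ as $k$-tuples in $L^\infty$ of the dominating measure. They form a convex weak\* compact set, on which the laws $p'_\theta$ are affine and continuous.

For a finite subset of $\Theta$, $\max_\theta d_{TV}(p_\theta,p'_\theta)$ is the maximum of $\sum_{\theta,i}w_\theta(i)(p_\theta(i)-p'_\theta(i))$ over the compact convex set of $w\ge0$ with $\sum_\theta\max_iw_\theta(i)\le1$. Each such $w$ has the form $\pi_\theta u_\theta(i)$. So, for each $w$, a Bayes rule $S'$ makes the sum at most $\Delta^*$. By the minimax theorem, one $S'$ does so for all $w$. The finite intersection property extends the conclusion to all of $\Theta$. The same compactness shows that the infimum in (2.3) is attained. $\square$

PROOF OF THEOREM 1: A uniformly random $S'$ shows that $\Delta_k\le1-1/k\le\log k$. So we may assume $\beta=\varepsilon/(4\omega)\ge1$. Fix a finitely supported prior and payoffs $u$. Define

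$$\Phi(r)=\beta^{-1}\log\sum_{i\le k}e^{\beta r_i},\qquad\text{so that}\quad\max_ir_i\le\Phi(r)\le\max_ir_i+\beta^{-1}\log k. \tag{A.1}$$

Let $V_\beta$ be the expectation of $\Phi$ at the vector of posterior expected payoffs.

*The value of one observation.* Let $\pi$ be any distribution on the support of the prior, and put $r_i=\sum_\theta\pi_\theta u_\theta(i)$. Consider one observation $x$, with density $1+h_\theta$ with respect to $Q$, where $|h_\theta|\le\eta$. Its predictive density is $1+\bar h$, where $\bar h=\sum_\theta\pi_\theta h_\theta$. By Bayes' rule, it changes $r$ to $r+y(x)$, where

$$y_i(x)=\frac{c_i(x)}{1+\bar h(x)},\qquad c_i(x)=\sum_\theta\pi_\theta(u_\theta(i)-r_i)h_\theta(x). \tag{A.2}$$

A variable with values in $[0,1]$ has mean absolute deviation at most $1/2$. Hence, $|c_i|\le\eta/2$ and $\max_iy_i-\min_iy_i\le\omega$. Also, $\int y_i(1+\bar h)\,dQ=0$.

Let $p$ and $p^v$ be the probability vectors proportional to $e^{\beta r_i}$ and $e^{\beta(r_i+vy_i)}$, respectively. Taylor's formula gives

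$$\Phi(r+y)-\Phi(r)-\sum_ip_iy_i=\beta\int_0^1(1-v)\,\mathrm{Var}_{p^v}(y)\,dv. \tag{A.3}$$

Each ratio $p_i^v/p_i$ lies in $[e^{-\beta\omega},e^{\beta\omega}]$. Since $\mathrm{Var}_p(y)=\min_z\sum_ip_i(y_i-z)^2$, it follows that

$$e^{-\beta\omega}\mathrm{Var}_p(y)\le\mathrm{Var}_{p^v}(y)\le e^{\beta\omega}\mathrm{Var}_p(y).$$

Moreover, $e^{-\omega}\le(1+\bar h)^{-1}\le e^\omega$ and $(\beta+1)\omega\le\varepsilon/2$. Integrating (A.3), we find that the expected gain $G=\int[\Phi(r+y)-\Phi(r)](1+\bar h)\,dQ$ satisfies

$$\tfrac\beta2e^{-\varepsilon/2}\,\Gamma\le G\le\tfrac\beta2e^{\varepsilon/2}\,\Gamma,\qquad\Gamma=\int\mathrm{Var}_p(c(x))\,dQ(x). \tag{A.4}$$

We can write

$$\Gamma=\sum_ip_i\Big\|\sum_\theta\lambda^i_\theta h_\theta\Big\|^2,\qquad\lambda^i_\theta=\pi_\theta\Big(u_\theta(i)-r_i-\sum_jp_j(u_\theta(j)-r_j)\Big). \tag{A.5}$$

The weights $p$ and $\lambda^i$ depend on $\pi$, $u$, and $\beta$, but not on the experiment. The sum $\sum_\theta|\lambda_\theta^i|$ is the mean absolute deviation of a variable with values in $[-1,1]$, so it is at most one.

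Apply (A.4) to observation $t$ of each array. By Assumption B and (A.5), $\Gamma_t\le e^{-\varepsilon}\Gamma'_t+\delta_t$. Therefore, for every $\pi$,

$$G_t(\pi)\le G'_t(\pi)+\tfrac\beta2e^{\varepsilon/2}\delta_t. \tag{A.6}$$

*Replacement.* Let $\mathcal E^{(t)}$ take its first $t$ observations from $\mathcal E'$ and the rest from $\mathcal E$. The experiments $\mathcal E^{(t-1)}$ and $\mathcal E^{(t)}$ have $T-1$ observations in common. Let $\pi^*$ be the posterior given these. The observations are independent given $\theta$, so

$$V_\beta(\mathcal E^{(t-1)})-V_\beta(\mathcal E^{(t)})=E[G_t(\pi^*)-G_t'(\pi^*)].$$

Summing over $t$, and using (A.6) and (A.1), gives

$$V(\mathcal E)-V(\mathcal E')\le\beta^{-1}\log k+\tfrac\beta2e^{\varepsilon/2}\sum_t\delta_t.$$

The Proposition now yields (4.2). $\square$

PROOF OF THEOREM 2: Fix a finitely supported prior and payoffs. For $n>s$, define two experiments, each with $n$ iid observations.

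- In $\mathcal A_{n,s}$, an observation is a draw from $P_\theta$ with probability $s/n$, and is blank otherwise. Relative to the same mixture formed from $Q$, its score is $h_\theta$ at a draw and zero at a blank.
- In $\mathcal B_{n,s}$, an observation has density $1+\sqrt{s/n}\,h_\theta$ with respect to $Q$.

In both experiments, the scores are bounded by $\eta$ and have covariances exactly $(s/n)\langle h_\theta,h_{\theta'}\rangle$. Let $s'=e^{\varepsilon/2}s$, $n>s'$, and $\Delta=8\omega(\log k)/\varepsilon$. Theorem 1, with $\varepsilon/2$ and $\delta_t=0$, gives

$$V(\mathcal A_{n,s})\le V(\mathcal B_{n,s'})+\Delta,\qquad V(\mathcal B_{n,s})\le V(\mathcal A_{n,s'})+\Delta. \tag{A.7}$$

Now let $n\to\infty$. Let $\mathcal P_s$ be the experiment with a Poisson($s$) number of draws from $P_\theta$. The positions of the blanks are ancillary, and the binomial distribution converges to the Poisson in total variation. Hence, $V(\mathcal A_{n,s})\to V(\mathcal P_s)$.

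Under $Q$, the log likelihood ratio in $\mathcal B_{n,s}$ is

$$\log L_\theta=\sqrt{s/n}\sum_{t\le n}h_\theta(W_t)-\frac{s}{2n}\sum_{t\le n}h^2_\theta(W_t)+O(n^{-1/2}).$$

By the multivariate CLT, the finite vector $(L_\theta)$ converges in distribution to the vector of likelihood ratios of $\mathcal G_s$. It is uniformly integrable, because $EL_\theta^2\le e^{s\|h_\theta\|^2}$. Since $V=E\max_i\sum_\theta\pi_\theta u_\theta(i)L_\theta$, we get $V(\mathcal B_{n,s})\to V(\mathcal G_s)$. Thus,

$$V(\mathcal P_s)\le V(\mathcal G_{s'})+\Delta,\qquad V(\mathcal G_s)\le V(\mathcal P_{s'})+\Delta. \tag{A.8}$$

The value $V(\mathcal E_j)$ lies in $[0,1]$ and is nondecreasing in $j$. By Chernoff's bound, a Poisson variable with mean $e^xT$ falls below $T$ with probability at most $\exp(-T(e^x-1-x))$. One with mean $e^{-x}T$ exceeds $T$ with probability at most $\exp(-T(e^{-x}-1+x))$. So, for $0<x\le1$,

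$$V(\mathcal P_{e^{-x}T})-e^{-Tx^2/3}\le V(\mathcal E_T)\le V(\mathcal P_{e^xT})+e^{-Tx^2/3}. \tag{A.9}$$

Take $x=\varepsilon/2$, combine (A.8) and (A.9), and apply the Proposition. $\square$

PROOF OF COROLLARY 1: For a score $h$ and $\eta\le1/4$, define

$$\tilde h=h1(|h|\le\eta)-\int h1(|h|\le\eta)\,dQ,\qquad\Lambda=\int h^21(|h|>\eta)\,dQ.$$

Then $\tilde h$ has mean zero, and $h-\tilde h$ is the centered version of $h1(|h|>\eta)$. Hence,

$$|\tilde h|\le2\eta,\qquad\|h-\tilde h\|^2\le\Lambda,\qquad\int\Big(\sqrt{1+h}-\sqrt{1+\tilde h}\Big)^2dQ\le2\Lambda. \tag{A.10}$$

Squared Hellinger distance is subadditive over products. So, replacing $h_\theta$ by $\tilde h_\theta$ moves the distributions of $\mathcal E_T$ by at most $(2T\Lambda)^{1/2}$ in total variation. It moves those of $\mathcal G_s$ by at most $(s\Lambda)^{1/2}$. Apply Theorem 2 to the truncated model. It suffices to consider $\varepsilon\le1$, since $\mathcal G_s$ becomes more informative as $s$ increases. The last assertion follows by letting $\eta_T\to0$ slowly enough. $\square$

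PROOF OF COROLLARY 2: For each value $\theta_0$ of $\hat\theta$, apply Theorem 2 with $Q=P_{\theta_0}$ to the parameter set $\{\theta:\sup|dP_\theta/dP_{\theta_0}-1|\le\eta\}$. This gives a statistic $S'_{\theta_0}$ that imitates $S$ in the first case, and $S(\theta_0,\cdot)$ in the second. Use $S'_{\hat\theta}$. Conditional on $\hat\theta$, its error is at most the bound in (4.3), except on an event of probability at most $\kappa$. $\square$

PROOF OF THEOREM 3: Choose $\zeta\in(0,1/2]$ so small that, with $L=\log(8/\zeta)$,

$$2A\zeta+\sqrt{8A\zeta L}\le1/4.$$

Put $N=\lfloor k/2\rfloor$, $n=\lfloor(\log N)/L\rfloor$, $\eta'=\min(\eta,1/n)$, and $x=n\eta'$. Take $k_0$ large, so that $n$ is large. Then $x\le1$, and $x$ is at least a constant multiple of $\min(1,\eta\log k)$.

Let $Q$ give mass $\zeta n/T$ to each point $(j,y)$, for $j\le N$ and $y=\pm1$, and the remaining mass to a blank. This is possible because $T\ge k^2$. For $\theta\in\{\pm1\}^N$, let $h_\theta(j,y)=\eta'\theta_jy$, with $h_\theta=0$ at the blank. Use the uniform prior. An action is a pair $(j,\sigma)$, and it pays $1(\theta_j=\sigma)$. There are $2N\le k$ actions.

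In $\mathcal G_{AT}$, the sufficient statistics are independent variables $X_j\sim N(b\theta_j,1)$, where $b^2=2A\zeta x^2/n$. The posterior mean of $\theta_j$ is $\tanh(bX_j)$. Since $\log2N\le2Ln$,

$$2V(\mathcal G_{AT})-1\le bE\max_j|X_j|\le b^2+b\sqrt{2\log2N}\le x/4. \tag{A.11}$$

In $\mathcal E_T$, use a subsample whose size is Poisson with mean $T/2$. This size exceeds $T$ with probability tending to zero. Call cell $j$ *good* if it contains exactly $n$ observations of the subsample, all with $y=1$. Under the prior, the cells are independent, and each is good with probability

$$e^{-\zeta n}\frac{(\zeta n/2)^n}{n!}E(1+\eta'\theta_j)^n\ge e^{-\zeta n}(\zeta/2)^n.$$

Because $N\ge(8/\zeta)^n$, a good cell exists with probability tending to one as $k\to\infty$. In a good cell, the posterior mean of $\theta_j$ is $\tanh(n\,\mathrm{artanh}\,\eta')\ge\tanh x\ge0.76x$.

Choose $(j,1)$ for a good cell $j$ if the subsample is available and contains one. Otherwise, choose $\sigma$ by a fair coin. For large $k_0$, this gives $2V(\mathcal E_T)-1\ge3x/4$. By (A.11) and the Proposition, $\Delta_k\ge x/4$. $\square$

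PROOF OF THEOREM 4: For a finitely supported prior, let $V_2=E\|E(\psi(\theta)\mid\text{data})\|^2\in[0,1]$. The Bayes risk is $E\|\psi(\theta)\|^2-V_2$. In (A.2), replace the payoff vector by $\psi(\theta)$. The gain in $V_2$ from one observation is then exactly $\int\|c\|^2(1+\bar h)^{-1}dQ$.

Let $\Gamma=\int\|c\|^2dQ$, with $c$ computed from the scores $h_\theta$. An observation of $\mathcal A_{n,s}$ gains between $s\Gamma/(nb)$ and $s\Gamma/(na)$. An observation of $\mathcal B_{n,s'}$ gains $(s'/n)\Gamma(1+O(n^{-1/2}))$, uniformly over posteriors. For large $n$, the replacement argument of Theorem 1 gives

$$V_2(\mathcal A_{n,s})\le V_2(\mathcal B_{n,s'})\ \text{ if }s'>s/a,\qquad V_2(\mathcal A_{n,s})\ge V_2(\mathcal B_{n,s'})\ \text{ if }s'<s/b.$$

The quantity $V_2$ is the expectation of a continuous function of $(L_\theta)$ with linear growth. So the limits in the proof of Theorem 2 apply, and $V_2(\mathcal G_{s'})$ is continuous in $s'$. Therefore,

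$$V_2(\mathcal G_{s/b})\le V_2(\mathcal P_s)\le V_2(\mathcal G_{s/a}).$$

Inequality (A.9) also holds for $V_2$. With $x=\varepsilon$, this proves (4.6) for Bayes risks.

Estimators with values in the unit ball form a convex weakly compact subset of $L^2$ of the dominating measure. On this set, each risk is convex and weakly lower semicontinuous. By the minimax theorem, $R$ is the supremum of the Bayes risks over finitely supported priors. $\square$

PROOF OF THEOREM 5(a): Fix $\varepsilon\in(0,1]$. Let $\eta=T^{-\gamma_0}$, where $\gamma_0=\min(q,1)/(9d)$. Then $\eta^{1/2}\log k_T\to0$. Constants $C$ below do not depend on $T$ or on the functions involved.

*Step 1: Localization.* Set aside a fixed fraction of the sample, or of the information in the white noise. Use it to estimate without bias the averages of $\tau$, or of $\tau^*$, over a grid of about $T^{1/4}$ cubes. Each estimate has variance $O(T^{-3/4})$. By Chebyshev's inequality and a union bound, all errors are at most $T^{-1/8}$, except with probability $O(T^{-1/4})$. The approximation error is $O(T^{-\min(q,1)/(4d)})$.

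Project the estimate onto a sufficiently fine finite net of the parameter space. This gives a finite-valued estimator that is within $\eta$ of $\tau$ in supremum norm, with probability tending to one uniformly in $\tau$. The fraction set aside can be arbitrarily small. As in the proof of Corollary 2, it therefore suffices to prove $k_T$-equivalence on the sets $\{\tau:\sup|\tau-\tau_0|\le\eta\}$, uniformly over $\tau_0$ in the parameter space.

Let $Q=P_{\tau_0}$ and $v=\tau^*-\tau_0^*$. Then $\sup|v|\le C\eta$, and $v$ lies in a fixed Hölder ball of order $q$. The experiment $\mathcal N_s$ is equivalent to white noise with drift $\sqrt s\,v$.

*Step 2: Passage to $\mathcal G_s$.* In both models, $\int|h_\tau|^pdQ\le C_p\eta^p$ for every $p$. So (4.4) holds with $\eta_T=\eta^{1/2}$, and the sample is $k_T$-equivalent to $\{\mathcal G_s\}$. The latter is white noise with drift $\sqrt s\,u$, where

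$$u(z)=\sum_{i\ge1}v(z)^ic_i(z),\qquad\|c_1(z)\|=1,\qquad\|c_i(z)\|\le C, \tag{A.12}$$

and the $c_i(z)$ lie in a fixed Hilbert space. For densities, that space is $R$, and

$$u=(\tau-\tau_0)/\sqrt{\tau_0}=v+v^2/(4\sqrt{\tau_0}).$$

For regression, it is $L^2(N(0,1))$, and $c_i=He_i/i!$, where $He_i$ is the $i$-th Hermite polynomial. It remains to compare the drifts $u$ and $v$ when $s$ is of order $T$.

*Step 3: A polynomial drift.* Divide $[0,1]^d$ into $N=\lfloor T^{1/d}/\log T\rfloor^d$ equal cubes. Then $\mu=s/N$ is of order $(\log T)^d$. Give each cube the uniform probability measure, and let $H$ be its $L^2$ space.

Let $\bar v$ be the projection of $v$, on each cube, onto the polynomials of degree less than $q$. By scaling, these polynomials have an orthonormal basis of fixed size and bounded supremum norm. So the projection is uniformly bounded in supremum norm, and Taylor's theorem gives $\sup|v-\bar v|\le CN^{-q/d}$.

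Fix an integer $D$ with $\gamma_0(D+1)>1$, and let

$$\tilde u=c_1v+\sum_{i=2}^Dc_i\,\bar v^{\,i-1}\big(iv-(i-1)\bar v\big).$$

The factor multiplying $c_i$ is the linearization of $v^i$ at $\bar v$. Hence,

$$\sqrt T\sup_z\|u(z)-\tilde u(z)\|\le C\sqrt T\,(N^{-2q/d}+\eta^{D+1})\to0, \tag{A.13}$$

because $q>d/4$. We may therefore replace $u$ by $\tilde u$.

Expand $\bar v$ in the orthonormal basis. On each cube, this gives $\tilde u=\sum_{i=1}^DB_iv^{\otimes i}$. Here $B_1$, which is multiplication by $c_1$, is an isometry. Each $B_i$ is a linear operator on the Hilbert tensor power $H^{\otimes i}$ with norm at most $C$, because it is a finite sum of contractions against basis elements, followed by bounded multiplications. Consequently, for $j\le D$,

$$\tilde u^{\otimes j}=B_1^{\otimes j}v^{\otimes j}+\sum_{l=j+1}^{jD}B_{jl}\,v^{\otimes l},\qquad\|B_{jl}\|\le C. \tag{A.14}$$

*Step 4: Application of Theorem 1.* Treat the white noise on each cube as one observation, with zero drift as the reference. For the drift $\sqrt s\,v$, the scores have covariances $\exp(\mu\langle v,v'\rangle_H)-1$. For weights with $\sum_\tau|\lambda_\tau|\le1$, the squared norm in (4.1) is therefore

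$$x(\mu)^2=\sum_{j\ge1}x_j^2,\qquad x_j=\frac{\mu^{j/2}}{\sqrt{j!}}\Big\|\sum_\tau\lambda_\tau v_\tau^{\otimes j}\Big\|.$$

Define $y(\mu)$ and $y_j$ in the same way from $\tilde u$.

Every term in the sum in (A.14) has $l>j$. So $|y_j-x_j|\le C\mu^{-1/2}x(\mu)$ for $j\le D$. For $j>D$, both $x_j$ and $y_j$ are at most $(C\eta\sqrt\mu)^j$. By the choice of $D$,

$$|y(\mu)-x(\mu)|\le C\mu^{-1/2}x(\mu)+O(T^{-1}). \tag{A.15}$$

Since the series begin at $j=1$, we also have $x(e^\varepsilon\mu)\ge e^{\varepsilon/2}x(\mu)$, and likewise for $y$.

The score of a cube has $p$-th absolute moment at most $C_p(\eta\sqrt\mu)^p$ for every $p$. Truncate it at $\eta^{1/2}$, as in (A.10). Taking $p$ large gives $\Lambda=O(T^{-2})$. The truncation thus moves each experiment by $o(1)$ in total variation, and each norm in (4.1) by $O(T^{-1})$.

After truncation, Assumption A holds with $2\eta^{1/2}$. By (A.15), for large $T$, Assumption B holds with $\varepsilon/2$ and $\delta_t=O(T^{-2})$, when either drift at level $s$ is compared with the other at level $e^\varepsilon s$. Theorem 1 bounds both deficiencies by

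$$C\eta^{1/2}\log k_T+C\eta^{-1/2}NT^{-2}+o(1)\to0.$$

Since $\varepsilon$ is arbitrary, the triangle inequality completes the proof. $\square$

PROOF OF THEOREM 5(b): Let $\phi$ be smooth, with compact support in $(0,1)^d$, $\int\phi=0$, and $\int\phi^2=1$. For a large constant $K$, put $n=\lceil(KT)^{1/d}\rceil$, $N=n^d$, and $\rho=cN^{-1/4}$. For signs $\sigma_j$, let

$$\xi_\sigma(z)=\rho\sum_{j\in\{0,\dots,n-1\}^d}\sigma_j\phi(nz-j).$$

Let $\tau_0=1$ in the density model and $\tau_0=0$ in the regression model. Since $q\le d/4$, we have $\rho n^q\le c$. So the functions $\tau_0+\xi_\sigma$ lie in the parameter space for large $T$, if $c$ is small enough. The choice of $c$ does not depend on $K$.

First consider $\mathcal E_T$ in the density model and $\mathcal N_{AT}$ in the regression model. Mix the distributions at $\tau_0+\xi_\sigma$ uniformly over $\sigma$. The likelihood ratio of the mixture relative to $\tau_0$ has second moment at most

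$$\cosh(AT\rho^2/N)^N\le\exp\big(A^2T^2\rho^4/(2N)\big)\le\exp\big(A^2c^4/(2K^2)\big).$$

For large $K$, the total variation distance between the mixture and the distribution at $\tau_0$ is therefore at most $Ac^2/K$.

Next consider the other experiment in each pair. In the density model, $\int\sqrt{1+\xi_\sigma}=1-\rho^2/8+O(\rho^3)$. So the normal variable $2\sqrt{T/A}-\int dY$ in $\mathcal N_{T/A}$ has unit variance, mean zero at $\tau_0$, and mean tending to $c^2/(4\sqrt{AK})$ at every $\tau_0+\xi_\sigma$.

In the regression model, the Lyapunov CLT shows that $(2T)^{-1/2}\sum_1^T(Y_t^2-1)$ is asymptotically normal with unit variance. Its limiting mean is zero at $\tau_0$ and $c^2/\sqrt{2K}$ at $\xi_\sigma$, uniformly in $\sigma$.

In either case, reject when the statistic is positive. For large $K$, the limiting rejection probability at the alternatives exceeds that at $\tau_0$ by at least $c^2/(16\sqrt{AK})$. A test in the first experiment that imitates this one must therefore have an error $\Delta_2$ with

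$$2\liminf\Delta_2\ge\frac{c^2}{16\sqrt{AK}}-\frac{Ac^2}{K}.$$

The right-hand side is positive for large $K$. $\square$
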